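# Commitment in Multidimensional Communication Is Generically Worthless or Irreplaceable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can an institution that does not observe the state replace Sender's commitment? Let the state have a smooth positive density on a convex body of dimension at least two. Let Receiver choose from any compact Euclidean set, with a smooth payoff that satisfies a responsiveness condition. We prove a dichotomy for an open and dense set of smooth Sender payoffs. Either cheap talk attains the Bayesian persuasion payoff, or no mechanism to which Receiver best responds approaches that payoff, even with a mediator and free transfers. If Receiver's problem is strongly concave with interior solutions, the second alternative is generic. It remains so when all but two coordinates of the state are verifiable, provided that those two matter to Receiver. In a quadratic model with $n$ issues, a spherical prior and a small random linear bias, the best mechanism recovers an expected share $O(n^{-1/2})$ of the gains from persuasion.

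*Keywords:* Bayesian persuasion; cheap talk; mediation; credibility

*JEL Codes:* D82, D83

## 1 Introduction

A Sender who can commit to an experiment does at least as well as one who can only talk. Kamenica and Lin (2025) determine when he does strictly better in generic finite environments: exactly when his optimal experiment must be random. One motive for their question is to learn when it pays to build institutions.

Few institutions, however, observe what Sender knows. Most can only process what he says. A mediator garbles his report, a contract prices it, a quota rations it, and a long relationship attaches future consequences to it. We ask whether such institutions can do the work of commitment.

Suppose that the state is continuous and has at least two dimensions, and that Receiver is responsive to it in a sense defined below. Then, for generic Sender payoffs, these institutions attain the persuasion payoff only when cheap talk already does (Theorem 1). Whenever commitment has value, one positive number bounds the shortfall of all of them from below. Receiver's actions may be discrete or continuous, and her payoff need not be concave.

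We can say more when Receiver has a strongly concave payoff and interior optima (Theorem 2). Then commitment is generically irreplaceable, in both the topological and the measure-theoretic sense. Verifying most of the state does not help, as long as the rest affects her marginal payoff. One unverified coordinate defeats every mediator, and two defeat every mechanism with transfers. The threshold of two is sharp (Proposition 1).

The shortfall can be large. With quadratic losses and a spherical prior, an arbitrarily small bias can rule out all communication under every mechanism, although a committed Sender would reveal everything (Theorem 3).

Throughout, Sender knows the state, lying has no direct cost, and Receiver's action is optimal given her information.

### Illustrative example

A case $\omega$ is uniform on $[0,1]^2$. A judge gains $\omega_1-0.6$ from a conviction, and a prosecutor gains $v(\omega)>0$. Cheap talk yields no convictions. A committed prosecutor recommends conviction when
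$$v(\omega)+\lambda(\omega_1-0.6)\ge0,$$
where $\lambda>0$ is the multiplier on the judge's obedience constraint.

Now replace commitment with a quota. The prosecutor spends it on the cases with the highest $v$. If $v$ is an increasing function of $\omega_1$ alone, both rules are cutoffs in $\omega_1$, and a quota of 80% reproduces the optimum. In general the two boundaries are curves, and they coincide only if $v$ is constant along a vertical segment. A quota controls how many cases are brought, but not which ones.

This comparison uses an explicit solution. With a general Receiver, the optimal experiment is unknown, may be random and irregular, and moves whenever Sender's payoff is perturbed. Our proofs do not solve for it.

### Related literature

The benchmarks are Crawford and Sobel (1982) and Kamenica and Gentzkow (2011). Kamenica and Lin (2025) compare the two in finite environments and show that their characterization fails with infinitely many states or actions. The institutions we cover include conversation (Aumann and Hart 2003), mediation (Goltsman et al. 2009), money burning (Austen-Smith and Banks 2000), linked decisions (Jackson and Sonnenschein 2007), and observable message distributions (Lin and Liu 2024).

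The closest dichotomy is that of Corrao and Dai (2023): for a state-independent Sender, mediation attains the persuasion payoff only if cheap talk does. For that Sender a quota does restore commitment (Lin and Liu 2024; Jain 2026). Theorem 1 shows that this success is exceptional in our setting. Kuvalekar, Lipnowski, and Ramos (2022) show that repetition without feedback cannot close a commitment gap. There, providing incentives costs Sender payoff. Here it is free.

That incentive compatibility imposes integrability conditions on multidimensional types is classical (Rochet 1987). It underlies the generic impossibility theorems of Jehiel and Moldovanu (2001) and Jehiel et al. (2006), which concern efficiency and ex post implementation with several agents. Our rule is instead a single agent's own constrained optimum. Variations by measure-preserving maps come from optimal transport (Brenier 1991).

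Lemma 3 adapts an optimality condition of Kolotilin, Corrao, and Wolitzky (2023, Theorem 1) to several dimensions. Theorem 3 is related to the spillovers across issues in Levy and Razin (2007), and to the eigenvector description of linear equilibria in Lipnowski and Ravid (2026).

## 2 Set-up and definitions

#### Preferences and genericity

The state space $\Omega\subset\mathbb R^n$ is compact and convex with nonempty interior. The prior $\mu_0$ has a positive $C^\infty$ density $f$. Receiver (she) chooses from a nonempty compact set $A\subset\mathbb R^d$. Her payoff $u_R$ is $C^\infty$ on $\mathbb R^d\times\mathbb R^n$, and $g=\nabla_a u_R$ is her marginal payoff.

Fix a closed ball $\hat A\supseteq A$ and any integer $r\ge2$. Sender (he) has a payoff $u_S$ in the Banach space $\mathcal U=C^r(\hat A\times\Omega)$. A claim holds *generically* if it holds on an open and dense subset of $\mathcal U$, with the other primitives fixed. It holds for *almost every Sender* if there is a compactly supported random element $w$ of $\mathcal U$ such that, for each $u\in\mathcal U$, it holds at $u+w$ with probability one (Hunt, Sauer, and Yorke 1992).

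#### Persuasion and cheap talk

An *outcome* $\pi$ is a distribution on $A\times\Omega$ with state marginal $\mu_0$. We write $\alpha$ for its action marginal, $\pi_\omega$ for the lottery in state $\omega$, and $\mu_a$ for the posterior given action $a$. The outcome is *obedient* if $\alpha$-almost every $a$ is a best response to $\mu_a$.

The *persuasion payoff* $V_P$ is the maximum of $\int u_S\,d\pi$ over obedient outcomes. The maximizers are *optimal*. The *cheap-talk payoff* $V_C$ is the supremum of Sender's payoff over Nash equilibria of the cheap-talk game, with any standard Borel message space.

#### Substitutes for commitment

An outcome is *implementable* if there is a function $T$ such that, for all $\omega,\omega'$ in some set of prior probability one,
$$\int u_S(a,\omega)\,\pi_\omega(da)+T(\omega)\ \ge\ \int u_S(a,\omega)\,\pi_{\omega'}(da)+T(\omega').\tag{1}$$
It is *mediated* if (1) holds with $T\equiv0$.

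Let $V_M$ be the supremum of $\int u_S\,d\pi$ over obedient mediated outcomes, and $V_T$ the supremum over obedient implementable outcomes. Transfers are not counted in $V_T$, so incentives are free. We have
$$V_C\le V_M\le V_T\le V_P.$$
Commitment is *worthless* if $V_C=V_P$ and *irreplaceable* if $V_T<V_P$.

Condition (1) covers many games. Suppose that $\omega$ is independent of all other exogenous uncertainty and affects play only through Sender's choices. Suppose also that it does not restrict those choices, and enters his payoff only through an additive term $u_S(a,\omega)$. Then type $\omega$ can copy the whole strategy of type $\omega'$, so every equilibrium satisfies (1), with $T$ the expectation of his remaining payoff. That remainder may be money, the value of future periods, or the payoff from linked decisions.

Restrictions on the distribution of messages are also covered. Under such a restriction, Sender chooses an optimal coupling of $\mu_0$ with a distribution over action lotteries. By Kantorovich duality for continuous payoffs on compact spaces, there are prices on lotteries under which almost every state is matched to a best choice (Villani 2009, Theorem 5.10). This gives (1).

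Thus $V_T$ bounds Sender's payoff from the decision under each of these institutions, whenever Receiver best responds. The bound does not depend on patience or on the number of linked decisions.

#### Responsive Receivers

For $a\in A$, let $\mathcal D(a)$ be the uniform closure of the set of functions
$$\omega\mapsto\frac{u_R(a,\omega)-u_R(b,\omega)}{|a-b|},\qquad b\in A\setminus\{a\}.$$
The closure adds only directional derivatives $v\cdot g(a,\cdot)$ with $|v|=1$. Receiver is *responsive* if every member of every $\mathcal D(a)$ has finitely many critical points in $\Omega$.

This holds when $d=1$ and $\partial^2u_R/\partial a\,\partial\omega_1>0$. It holds for quadratic loss $-\sum_{i\le d}(a_i-\omega_i)^2$ with $d\le n$ and any $A$. It also holds when $A$ is finite and the payoff differences have only nondegenerate critical points.

## 3 Value of commitment and its substitutes

We first allow any action set.

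**Theorem 1.** *Suppose that $n\ge2$ and Receiver is responsive. Generically, commitment is either worthless or irreplaceable.*

We explain the idea here. All proofs are in the Appendix.

Rearrange the states by a smooth flow that preserves the prior. If Sender misreports according to this flow, his expected transfer is unchanged. So at an implementable outcome, the rearrangement has no first-order effect on his payoff. If that outcome is also optimal, the envelope theorem says that rearranging the states in $u_S$ has no first-order effect on $V_P$.

Suppose that this is true on an open set of Sender payoffs. We can then integrate along the flow: $V_P$ is unchanged when states are rearranged in Sender's payoff and left alone in Receiver's. But $V_P$, as a function of $u_S$, is the support function of the set of obedient outcomes. Its symmetry passes to that set. Small rearrangements of an optimal outcome therefore remain obedient (Proposition 2).

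For a responsive Receiver, this essentially requires slack in her constraints. A binding constraint would force her posterior to follow the level curves of a member of $\mathcal D(a)$. Those curves form a finite-dimensional family, and a small rearrangement bends the posterior away from all of them.

Once obedience is slack, the perturbation used by Kamenica and Lin applies. If Sender preferred some other recommended action in a state, he could recommend it slightly more often. So he does not, and the outcome is a cheap-talk equilibrium.

Both alternatives occur on open sets. In the illustrative example, commitment is valuable whenever $v>0$, so there it is generically irreplaceable. It is worthless whenever $v$ is close to $\omega_1-0.6$.

## 4 Value of commitment under partial verification

Call Receiver *concave* if $A$ is convex, the matrix $\nabla_a g$ is negative definite on $A\times\Omega$, and her best response to every belief is interior to $A$.

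In this section, institutions may observe part of the state. The first $s$ coordinates are *soft* and the rest are *verifiable*. We require (1) only for pairs of states with the same verifiable coordinates, which can only raise $V_M$ and $V_T$. Receiver *cares about the soft coordinates* if there is an interior state $\omega^0$ at which the matrix $(\partial g_i(a,\omega^0)/\partial\omega_j)_{i\le d,\,j\le s}$ is nonzero for every $a\in A$. Responsiveness is not needed here.

**Theorem 2.** *Suppose that Receiver is concave and cares about the soft coordinates. The following hold generically, and for almost every Sender.*

*(i) If $s\ge1$, then $V_M<V_P$.*

*(ii) If $s\ge2$, then $V_T<V_P$.*

With quadratic losses, a constant bias matters in cheap talk but not under commitment. The proof extends this observation. Adding $q(a)\cdot g(a,\omega)$ to $u_S$ leaves the persuasion problem unchanged, because the added term has mean zero under every obedient outcome. It does change Sender's incentive to lie.

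If the optimum can be implemented for a nonnegligible set of Senders, it must therefore satisfy the envelope conditions of all these terms. This forces its posteriors to spread along curves determined by $u_R$. For almost every Sender, pooling along such a curve is suboptimal unless Receiver takes her full-information action. That leaves one fixed rule, which almost no Sender is willing to follow.

One dimension does not suffice in Theorem 1 or Theorem 2(ii).

**Proposition 1.** *Let $\Omega=[0,1]$, $A=[-1,2]$ and $u_R=-(a-\omega)^2$, with the state soft. If $u_S=u_R+w$ with $|w_{aa}|,|w_{a\omega}|<1/2$, then $V_T=V_P$.*

By Theorem 2(i), commitment is valuable yet replaceable on an open and dense subset of these payoffs.

The gap in Theorem 2 also survives discretization.

**Corollary 1.** *Suppose that Receiver is concave and all coordinates are soft. Let finite sets $A_k\subset A$ converge to $A$ in Hausdorff distance, and let finitely supported priors on $\Omega$ converge weakly to $\mu_0$. The payoffs in these finite environments satisfy*
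$$\liminf_k\,(V_P^k-V_T^k)\ge V_P-V_T.$$

## 5 Application to grading

Kamenica and Lin consider a school that grades students for employers and may adopt a mandated curve or a cap on the average grade. Both policies restrict only the distribution of grades, so both yield at most $V_T$.

Suppose that students differ in at least two continuous attributes and employers are responsive. If a policy strictly improves on discretionary grading, commitment is not worthless. By Theorem 1 it is then, generically, irreplaceable. So a school that gains from a curve would gain strictly more from committing to how each student is graded. No choice of curve, cap or fee closes the difference.

If employers are concave, Theorem 2 extends this conclusion to policies that depend on audited test scores. It is enough that two attributes remain unaudited and that employers care about them.

## 6 How much can substitutes recover?

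Theorems 1 and 2 do not measure the gap. We now bound it in a familiar model, with all coordinates soft. Let $\Omega$ be the unit ball of $\mathbb R^n$, let $f$ be rotation invariant, and let $A$ be the ball of radius two. Payoffs are
$$u_R=-|a-\omega|^2,\qquad u_S=-|a-C\omega|^2,$$
where $C$ is an $n\times n$ matrix. Let $\rho(C)$ count its real eigenvalues with multiplicity, and let $V_0$ be Sender's payoff without communication. Matrix norms are operator norms.

**Theorem 3.** *Suppose that $\|C-I\|\le\delta<1/2$. Then full revelation is optimal, and*
$$\frac{V_T-V_0}{V_P-V_0}\le\frac{1+2\delta}{1-2\delta}\cdot\frac{\rho(C)}{n}.$$
*If $C=I+\delta G/\|G\|$, where $\delta>0$ and $G$ has independent standard normal entries, the expectation of the right side is asymptotic to $\frac{1+2\delta}{1-2\delta}\sqrt{2/(\pi n)}$ as $n\to\infty$.*

For example, let $n=2$ and let $C$ be a rotation through any small nonzero angle. The players almost agree, and a committed Sender reveals the state. Yet $\rho(C)=0$, so no mechanism improves on silence. Unlike Theorems 1 and 2, this bound relies on the symmetry of the prior.

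## References

Aumann, R., and S. Hart (2003). Long cheap talk. *Econometrica* 71.

Austen-Smith, D., and J. Banks (2000). Cheap talk and burned money. *Journal of Economic Theory* 91.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44.

Corrao, R., and Y. Dai (2023). The bounds of mediated communication. arXiv:2303.06244.

Crawford, V., and J. Sobel (1982). Strategic information transmission. *Econometrica* 50.

Edelman, A., E. Kostlan, and M. Shub (1994). How many eigenvalues of a random matrix are real? *Journal of the American Mathematical Society* 7.

Goltsman, M., J. Hörner, G. Pavlov, and F. Squintani (2009). Mediation, arbitration and negotiation. *Journal of Economic Theory* 144.

Hunt, B., T. Sauer, and J. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27.

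Jackson, M., and H. Sonnenschein (2007). Overcoming incentive constraints by linking decisions. *Econometrica* 75.

Jain, A. (2026). Dynamic cheap talk without feedback. arXiv:2604.26443.

Jehiel, P., M. Meyer-ter-Vehn, B. Moldovanu, and W. Zame (2006). The limits of ex post implementation. *Econometrica* 74.

Jehiel, P., and B. Moldovanu (2001). Efficient design with interdependent valuations. *Econometrica* 69.

Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. *American Economic Review* 101.

Kamenica, E., and X. Lin (2025). Commitment and randomization in communication. arXiv:2410.17503.

Kolotilin, A., R. Corrao, and A. Wolitzky (2023). Persuasion and matching: optimal productive transport. arXiv:2311.02889.

Kuvalekar, A., E. Lipnowski, and J. Ramos (2022). Goodwill in communication. *Journal of Economic Theory* 203.

Levy, G., and R. Razin (2007). On the limits of communication in multidimensional cheap talk: a comment. *Econometrica* 75.

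Lin, X., and C. Liu (2024). Credible persuasion. *Journal of Political Economy* 132.

Lipnowski, E., and D. Ravid (2026). Communicating about endogenous issues. arXiv:2609.00380.

Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics* 16.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

## A Appendix

### A.1 Notation and envelope conditions

Write $u$ for $u_S$ and $V(u)$ for its persuasion payoff. Unless marked otherwise, derivatives are taken in $\omega$ with $a$ fixed. Let $e_j$ be the $j$th coordinate vector. All coordinates are soft except in Section A.4.

Obedience says that $\int\chi(a)[u_R(a,\omega)-u_R(b,\omega)]\,d\pi\ge0$ for all $b\in A$ and all continuous $\chi\ge0$. So the set $\mathcal O$ of obedient outcomes is convex and weakly compact. For any outcome, $\mu_a(\partial\Omega)=0$ for almost every $a$.

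A *field* is a smooth vector field $\xi$ with compact support in $\operatorname{int}\Omega$ whose verifiable components vanish. It is *neutral* if $\operatorname{div}(f\xi)=0$, in which case its flow preserves $\mu_0$. For soft $j\ne k$ and $\psi\in C_c^\infty(\operatorname{int}\Omega)$, the formula
$$f\xi=(\partial_k\psi)e_j-(\partial_j\psi)e_k\tag{2}$$
defines a neutral field. Taking $\psi=\omega_k$ near a given interior point, we obtain neutral fields with arbitrarily small support that equal $e_j/f$ near that point.

Put $L_\xi u=f^{-1}\operatorname{div}(fu\xi)$. For neutral $\xi$, this is $\xi\cdot\nabla u$.

**Lemma 1.** *If $\pi$ is implementable, then*
$$\int L_\xi u\,d\pi=0\tag{3}$$
*for every neutral field. If $\pi$ is mediated, (3) holds for every field.*

*Proof.* Fix the verifiable coordinates, outside a null set. On the resulting slice, let $U(\omega)$ be the supremum over $\omega'$ of the right side of (1). This function is Lipschitz, hence differentiable almost everywhere. At almost every $\omega$ the supremum is attained by $\omega'=\omega$, so $\partial_jU(\omega)=\int\partial_ju(a,\omega)\,\pi_\omega(da)$ for soft $j$. If $\xi$ is neutral or $T\equiv0$, it follows that
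$$f(\omega)\int L_\xi u(a,\omega)\,\pi_\omega(da)=\operatorname{div}(fU\xi)(\omega).$$
The right side integrates to zero on the slice. Now integrate over slices. ∎

Let $B_T$ be the set of $u$ for which some optimal outcome satisfies (3) for all neutral fields. Define $B_M$ in the same way with all fields. Both sets are closed, because $\mathcal O$ is compact and the integrals are jointly continuous in $(u,\pi)$.

For fixed $u$, the obedient outcomes that satisfy either family of equations form a compact set. Hence Lemma 1 gives
$$u\notin B_T\ \Rightarrow\ V_T<V_P,\qquad u\notin B_M\ \Rightarrow\ V_M<V_P.\tag{4}$$

We also use a standard fact. Let $X$ be a smooth vector field and $\nu$ a locally finite measure on an open set. If
$$\int X\cdot\nabla\psi\,d\nu=0\quad\text{for all smooth compactly supported }\psi,\tag{5}$$
then the local flow $\Phi_t$ of $X$ preserves $\nu$. Indeed, (5) applied to $\psi\circ\Phi_t$ shows that $\int\psi\circ\Phi_t\,d\nu$ has zero derivative.

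### A.2 Key Proposition

A *rearrangement* is a smooth diffeomorphism $\varphi$ of $\Omega$ that preserves $\mu_0$ and is the identity near the boundary. It acts on the state alone: $(u\circ\varphi)(a,\omega)=u(a,\varphi(\omega))$, and $\varphi_*\pi$ is the law of $(a,\varphi(\omega))$. Let $B^\circ$ be the interior of $B_T$.

**Proposition 2.** *Let $\Phi_t$ be the flow of a neutral field $\xi$, and suppose that $u\circ\Phi_{-t}\in B^\circ$ for all $t\in[0,1]$. If $\pi$ is optimal for $u$, then $(\Phi_1)_*\pi$ is obedient and optimal for $u\circ\Phi_{-1}$.*

*Proof.* The path $t\mapsto u\circ\Phi_{-t}$ is continuous in $\mathcal U$, and the composition operators are uniformly bounded. So every $w$ near $u$ has $w_t:=w\circ\Phi_{-t}\in B^\circ$ for all $t\in[0,1]$.

The function $t\mapsto V(w_t)$ is Lipschitz. Take a point $t$ at which it is differentiable, and an outcome $\pi^t$ that is optimal for $w_t$ and satisfies (3). We have $V(w_\tau)\ge\int w_\tau\,d\pi^t$, with equality at $\tau=t$. Therefore
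$$\frac{d}{dt}V(w_t)=-\int\xi\cdot\nabla w_t\,d\pi^t=0.$$
Thus $V(w_1)=V(w)$ for all $w$ near $u$.

Let $\pi'=(\Phi_1)_*\pi$. For these $w$,
$$\int w_1\,d\pi'=\int w\,d\pi\le V(w)=V(w_1),$$
with equality at $w=u$. The map $w\mapsto w_1$ is an isomorphism of $\mathcal U$. So the convex function $h\mapsto V(h)-\int h\,d\pi'$ has a local minimum, equal to zero, at $u\circ\Phi_{-1}$. It is therefore nonnegative everywhere.

If $\pi'$ were outside $\mathcal O$, a continuous function, and hence a polynomial, would strictly separate it from $\mathcal O$. This contradicts nonnegativity. So $\pi'$ is obedient, and the equality shows that it is optimal. ∎

### A.3 Proof of Theorem 1

For a belief $\mu$ with $\mu(\partial\Omega)=0$, let $Z(\mu)$ be the set of interior states with no neighborhood on which $\mu$ is a constant multiple of $\mu_0$. By connectedness, $Z(\mu)$ is empty only if $\mu=\mu_0$.

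Call a smooth function $h$ *stationary for $\mu$* if $\int\xi\cdot\nabla h\,d\mu=0$ for all neutral $\xi$. A rearrangement $\varphi$ maps the set of neutral fields onto itself. Hence $h$ is stationary for $\varphi_*\mu$ exactly when $h\circ\varphi$ is stationary for $\mu$. Also $Z(\varphi_*\mu)=\varphi(Z(\mu))$.

**Lemma 2.** *Let $n\ge2$. Suppose that $h$ is stationary for $\mu$, that $y\in Z(\mu)$, and that $\nabla h(y)\ne0$. Then there is a smooth embedded arc through $y$ on which every function stationary for $\mu$ is constant.*

*Proof.* Let $\nu=\mu/f$, a measure on $\operatorname{int}\Omega$. By (2), stationarity of $h$ gives (5) for each of the vector fields
$$X^{jk}_h=(\partial_jh)e_k-(\partial_kh)e_j.\tag{6}$$
They are divergence free, so $X_h^{jk}\cdot\nabla\nu=0$ as distributions. Their local flows preserve both $\nu$ and Lebesgue measure, and hence preserve $Z(\mu)$. Where $\nabla h\ne0$, they span $(\nabla h)^\perp$.

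Choose one of them that is nonzero at $y$. A short piece $\gamma$ of its orbit through $y$ lies in $Z(\mu)$, is orthogonal to $\nabla h$, and avoids the critical points of $h$.

Let $h'$ be stationary, and suppose that $\nabla h$ and $\nabla h'$ are linearly independent at some $x\in\gamma$. Then the fields $X_h^{jk}$ and $X_{h'}^{jk}$ span $\mathbb R^n$ at $x$. Near $x$, each $e_i$ is a combination of them with smooth coefficients, so $\nabla\nu=0$ there. This contradicts $x\in Z(\mu)$. Hence $\nabla h'$ is a multiple of $\nabla h$ along $\gamma$, and $h'$ is constant on $\gamma$. ∎

Every member of $\mathcal D(a)$ has the form
$$D_\theta(\omega)=\int_0^1v\cdot g\big(b+\tau(a-b),\omega\big)\,d\tau,\qquad\theta=(b,v)\in\mathbb R^{2d},\tag{7}$$
with $b\in A$ and $|v|=1$. In particular, $\mathcal D(a)$ is compact in the uniform norm.

Say that $a$ is *strict* at $\mu$ if $\int D\,d\mu>0$ for all $D\in\mathcal D(a)$. The beliefs at which $a$ is strict form a weakly open set, and these sets are disjoint for distinct actions. Since the space of beliefs is separable, only countably many actions are strict at some belief.

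*Proof of Theorem 1.* The boundary of the closed set $B_T$ is closed and nowhere dense. Outside $B_T$, commitment is irreplaceable by (4). It remains to show that commitment is worthless at each $u\in B^\circ$. Let $\pi$ be optimal for $u$.

Suppose first that $\mu_a=\mu_0$ with positive probability. Conditioning on this event gives an obedient outcome. So does conditioning on its complement, if that has positive probability. The first of these outcomes is therefore optimal, and it is a babbling equilibrium. From now on, assume that $\mu_a\ne\mu_0$ almost surely.

Let $\mathcal N$ be the set of rearrangements $\varphi$ such that $u\circ\varphi^{-1}\in B^\circ$ and $\varphi_*\pi$ is obedient and optimal for $u\circ\varphi^{-1}$. It contains the identity. Proposition 2 gives the following property.

> (N) Let $\varphi\in\mathcal N$, let $\xi_1,\dots,\xi_m$ be neutral, and let $\Phi^z$ be the time-one map of $\sum_iz_i\xi_i$. Then $\Phi^z\circ\varphi\in\mathcal N$ for all small $z\in\mathbb R^m$.

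Take a sequence $(\varphi_i)_{i\ge1}$ that is uniformly dense in $\mathcal N$. Almost every $a$ is a best response to $(\varphi_i)_*\mu_a$ for all $i$. By continuity, it is then a best response to $\varphi_*\mu_a$ for all $\varphi\in\mathcal N$. Consider only such actions, with $\mu_a\ne\mu_0$ and $\mu_a(\partial\Omega)=0$. They have a second property.

> (S) If $\varphi\in\mathcal N$, $D\in\mathcal D(a)$ and $\int D\,d(\varphi_*\mu_a)=0$, then $D$ is stationary for $\varphi_*\mu_a$.

Indeed, for any neutral flow, (N) shows that $\int D\circ\Phi_t\,d(\varphi_*\mu_a)$ is nonnegative for small $t$ of either sign. Its derivative at zero therefore vanishes.

*Step 1: $\alpha$ is concentrated on countably many actions.* It suffices to show that $a$ is strict at $\sum_i2^{-i}(\varphi_i)_*\mu_a$. If it is not, some $D\in\mathcal D(a)$ has $\int D\,d(\varphi_*\mu_a)=0$ for every $\varphi\in\mathcal N$.

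The set $Z(\mu_a)$ is nonempty, and $D$ has finitely many critical points. By (N), some $\varphi\in\mathcal N$ moves a point of $Z(\mu_a)$ to a point $y$ with $\nabla D(y)\ne0$. By (S), Lemma 2 applies to $\varphi_*\mu_a$ and gives an arc $\gamma$ through $y$.

For any neutral flow and small $t$, (N) and (S) show that $D\circ\Phi_t$ is stationary for $\varphi_*\mu_a$. It is thus constant on $\gamma$. Differentiating in $t$, we find that $\xi\cdot\nabla D$ is constant on $\gamma$ for every neutral $\xi$. This fails for a field with small support and $\xi(y)\cdot\nabla D(y)\ne0$, a contradiction.

Let $S$ be the set of atoms of $\alpha$. Then $\alpha(S)=1$, and $\mu_a$ is absolutely continuous for each $a\in S$.

*Step 2: for $a\in S$ and $\varphi\in\mathcal N$, there are $\varphi'\in\mathcal N$ arbitrarily close to $\varphi$ with $a$ strict at $\varphi'_*\mu_a$.* Let $\mu=\varphi_*\mu_a$. We may assume that $a$ is not strict at $\mu$. By (S), some $D\in\mathcal D(a)$ is stationary for $\mu$.

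The set $Z(\mu)$ is infinite. Otherwise its complement in $\operatorname{int}\Omega$ would be connected, because $n\ge2$, and absolute continuity would give $\mu=\mu_0$. So $Z(\mu)$ contains a noncritical point of $D$. Lemma 2 gives an arc $\gamma$ on which all functions stationary for $\mu$ are constant.

Put $K=2d+2$ and choose $K$ disjoint interior balls centered on $\gamma$. In ball $k$, take neutral fields $\xi_{k1},\dots,\xi_{kn}$ that are supported in the ball and equal $e_1/f,\dots,e_n/f$ on a compact subarc $\gamma_k$. Fix a countably infinite set $Q_k\subset\gamma_k$.

For $z=(z_1,\dots,z_K)\in(\mathbb R^n)^K$, let $\Phi^z$ be the time-one map of $\sum_{k,i}z_{ki}\xi_{ki}$. For $x\in\gamma_k$, the point $\Phi^z(x)$ depends only on $z_k$. Restrict $z$ to a small open ball about zero on which (N) applies and the derivative of $\Phi^z(x)$ in $z_k$ is invertible for all $k$ and $x\in\gamma_k$.

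Suppose that $a$ is not strict at $\Phi^z_*\mu$. By (S), there is $D_\theta\in\mathcal D(a)$ such that $D_\theta\circ\Phi^z$ is stationary for $\mu$. It equals a constant $c$ on $\gamma$. Since $D_\theta$ has finitely many critical points, there are $x_k\in Q_k$ with
$$D_\theta(\Phi^z(x_k))=c,\qquad\nabla D_\theta(\Phi^z(x_k))\ne0,\qquad k=1,\dots,K.\tag{8}$$

Fix $(x_1,\dots,x_K)$ and regard (8) as a system in $(\theta,c,z)$, with $\theta\in\mathbb R^{2d}$ as in (7). Equation $k$ has a nonzero derivative in $z_k$ and involves no other block of $z$. The solutions thus form a manifold of dimension
$$2d+1+nK-K=nK-1,$$
whose projection on $z$ is Lebesgue null. There are countably many choices of $(x_1,\dots,x_K)$. So $a$ is strict at $\Phi^z_*\mu$ for almost every small $z$, and we take $\varphi'=\Phi^z\circ\varphi$.

*Step 3: $\pi$ is a cheap-talk equilibrium outcome.* Take distinct $a,b\in S$. Strictness is an open condition, so two applications of Step 2 give $\varphi\in\mathcal N$ such that both $a$ and $b$ are strict at their posteriors under $\varphi_*\pi$.

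Let $E=\{\omega:u(b,\omega)>u(a,\omega)\}$. In $\varphi_*\pi$, reassign to $b$ a fraction $\varepsilon$ of the mass on $\{a\}\times\varphi(E)$. For small $\varepsilon>0$, the result is obedient. The expectation of $u\circ\varphi^{-1}$ rises by
$$\varepsilon\,\alpha(\{a\})\int_E[u(b,\omega)-u(a,\omega)]\,d\mu_a.$$
Optimality forces $\mu_a(E)=0$. Since $S$ is countable, the recommended action almost surely maximizes $u(\cdot,\omega)$ over $S$. With message space $S$, it is an equilibrium for Sender to recommend according to $\pi$ and for Receiver to obey. Hence $V_C=V_P$. ∎

### A.4 Proof of Theorem 2

Let $a^*(\omega)$ be Receiver's full-information action. Call an action $a$ *exact* in an outcome if $g(a,\cdot)=0$ on $\operatorname{supp}\mu_a$. In that case $a=a^*(\omega)$ throughout this support. Let $R(a,\omega)\in\mathbb R^{d+d^2}$ list the entries of $g$ and $\nabla_ag$.

**Lemma 3.** *Let $\pi$ be optimal. For almost every $a$ that is not exact, there are $v\in\mathbb R^d\setminus\{0\}$ and $c\in\mathbb R^{d+d^2}$ such that*
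$$v\cdot\nabla_au(a,\omega)=c\cdot R(a,\omega)\tag{9}$$
*for all $\omega\in\operatorname{supp}\mu_a$.*

*Proof.* For a nonzero finite measure $m\ge0$, let $\hat a(m)$ be Receiver's best response and put $W(m)=\int u(\hat a(m),\omega)\,dm$. Both are continuous. For continuous $h$ with $|h|<1$, Sender can split $\mu_a$ into the two measures $(1\pm h)\mu_a/2$. Optimality therefore gives, for almost every $a$,
$$W((1+h)\mu_a)+W((1-h)\mu_a)\le2W(\mu_a).\tag{10}$$
By separability, one null set serves for all $h$. Fix an action outside it that is not exact, and write $\mu=\mu_a$.

Choose $i$ such that $h_1=g_i(a,\cdot)$ is nonzero in $L^2(\mu)$. Define
$$H=\int\nabla_ag(a,\cdot)\,d\mu,\qquad v=-H^{-1}\int h_1\,g(a,\cdot)\,d\mu.$$
The $i$th component of the last integral is positive, so $v\ne0$. Let $h_2=v\cdot\nabla_au(a,\cdot)-c\cdot R(a,\cdot)$, with $c$ chosen so that $h_2$ is orthogonal in $L^2(\mu)$ to every entry of $R(a,\cdot)$.

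The function $\Psi(\tau,t)=W((1+\tau h_1+th_2)\mu)$ is $C^2$ near zero. By (10), its Hessian at zero is negative semidefinite. When $\tau=0$, orthogonality implies that Receiver's action remains $a$ and her Hessian remains $H$. Thus $\Psi(0,t)$ is affine and $\Psi_{tt}(0,0)=0$. Semidefiniteness then gives $\Psi_{\tau t}(0,0)=0$.

By the implicit function theorem, the derivative of her action in $\tau$ at $(0,t)$ is $v$. Hence
$$\Psi_\tau(0,t)=\int u(a,\cdot)h_1\,d\mu+\int v\cdot\nabla_au(a,\cdot)\,(1+th_2)\,d\mu.$$
So $0=\Psi_{\tau t}(0,0)=\int h_2^2\,d\mu$. The continuous function $h_2$ therefore vanishes on $\operatorname{supp}\mu$. ∎

We now define the random perturbation. Let $p_1,p_2,\dots$ list all monomials in $(a,\omega)$ and all products $q(a)g_i(a,\omega)$ with $q$ a monomial. Choose $\varepsilon_l>0$ with $\sum_l\varepsilon_l\|p_l\|_{\mathcal U}<\infty$. For an arbitrary $u^0\in\mathcal U$, let
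$$u=u^0+\sum_l\beta_lp_l,$$
where the $\beta_l$ are independent and uniform on $[-\varepsilon_l,\varepsilon_l]$.

For $a\in\operatorname{int}A$, a *Receiver arc at $a$* is a nonconstant orbit segment in $\operatorname{int}\Omega$ of one of the following vector fields: $e_1$, or $X^{jk}_{h}$ from (6) with $h=g_i(a,\cdot)$.

**Lemma 4.** *With probability one, there are no $a\in\operatorname{int}A$, $v\ne0$ and $c$ such that (9) holds along a Receiver arc at $a$.*

*Proof.* Fix one of these finitely many families of vector fields. Let $\theta=(a,x,v,c)$, where $x$ is the starting point of the orbit, and let $K=\dim\theta+1$. For an integer $m\ge1$, let $x_k(\theta)$ be the point reached at time $k/m$, for $k=1,\dots,K$. Let $\Theta_m$ be the open set of parameters for which $v\ne0$ and these points are defined and distinct. If (9) holds along an arc, then it holds at these $K$ points for some $m$ and some $\theta\in\Theta_m$.

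Fix $m$. Condition on all coefficients except the vector $\beta\in\mathbb R^N$ of those attached to monomials of degree at most $K$. The $K$ equations take the form
$$F(\theta)+M(\theta)\beta=0,$$
with $F$ and $M$ continuously differentiable.

The matrix $M(\theta)$ has rank $K$. To see this, take a polynomial $P_k(\omega)$ of degree at most $K-1$ that is one at $x_k$ and zero at the other points. The derivative of $(v\cdot a)P_k(\omega)$ in the action direction $v$ is $|v|^2P_k(\omega)$, so this polynomial changes equation $k$ alone.

The solutions $(\theta,\beta)$ thus form a $C^1$ manifold of dimension $N-1$, whose projection on $\beta$ is null. The event that a solution exists is a countable union of closed sets, so Fubini's theorem applies. Take the union over $m$ and over the families. ∎

Say that $w$ *passes* at $\pi$ if $\int L_\xi w\,d\pi=0$ for all fields in part (i), or for all neutral fields in part (ii).

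**Lemma 5.** *With probability one, the optimal outcome $\pi$ is unique, and if $u$ passes at $\pi$ then so does $q(a)g_i(a,\omega)$ for every monomial $q$ and every $i$.*

*Proof.* Condition on all coefficients except $\beta_l$. The value $V$ is convex in $\beta_l$, hence almost surely differentiable. Where it is differentiable, all optimal outcomes give the same value to $\int p_l\,d\pi$. Monomials determine a measure on a compact set, so the optimum is almost surely unique. The set of payoffs with a unique optimum is Borel, and the optimum is continuous on it. The events below are therefore measurable.

Now let $p_l=q(a)g_i$. Receiver's first-order condition gives $\int p_l\,d\pi=0$ for all $\pi\in\mathcal O$, so the optimal set does not depend on $\beta_l$. Suppose that this set is $\{\pi\}$ and that $\int L_\xi p_l\,d\pi\ne0$ for one of the relevant fields. Then $\int L_\xi u\,d\pi$ is a nonconstant affine function of $\beta_l$, and it vanishes with probability zero. ∎

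*Proof of Theorem 2.* Let $B=B_M$ in part (i) and $B=B_T$ in part (ii). We show that $u\in B$ with probability zero. Since the perturbation can be made arbitrarily small, the closed set $B$ is then nowhere dense, and (4) gives both claims.

By compactness of $A$, there is an open ball $\Omega^0\subset\operatorname{int}\Omega$ around $\omega^0$ on which the matrix of soft derivatives of $g(a,\cdot)$ is nonzero for every $a$.

Suppose that $u\in B$ and that the conclusions of Lemmas 4 and 5 hold. For each relevant field $\xi$ and each monomial $q$,
$$\int q(a)\left[\int L_\xi g_i(a,\cdot)\,d\mu_a\right]d\alpha(a)=0.$$
The bracket therefore vanishes for almost every $a$. The fields supported in a given compact set are separable in $C^1$, so one null set serves for all $\xi$ and $i$. Fix $a$ outside it, with $\mu_a(\partial\Omega)=0$, and put $\nu=\mu_a/f$.

In part (i), suppose that $a$ is not exact. Then for some $i$, the support of $\nu$ meets the open set of interior states where $g_i(a,\cdot)\ne0$. For $\psi$ supported in that set, take $\xi=\psi e_1/(fg_i(a,\cdot))$. This gives (5) with $X=e_1$. Hence $\operatorname{supp}\mu_a$ contains a Receiver arc.

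In part (ii), suppose that $\mu_a(\Omega^0)>0$. The fields (2) give (5) with $X=X^{jk}_{g_i(a,\cdot)}$ for all soft $j\ne k$. Since $s\ge2$, one of these vector fields is nonzero at any given point of $\Omega^0$. Again $\operatorname{supp}\mu_a$ contains a Receiver arc.

By Lemmas 3 and 4, almost every action whose posterior support contains a Receiver arc is exact. So in both parts, $\pi_\omega$ is the point mass at $a^*(\omega)$ for almost every $\omega\in\Omega^0$. Since $u$ passes at $\pi$, every relevant field supported in $\Omega^0$ satisfies
$$\Lambda_\xi(u):=\int (L_\xi u)(a^*(\omega),\omega)f(\omega)\,d\omega=0.\tag{11}$$
The continuous linear functional $\Lambda_\xi$ is determined by $\xi$, $f$ and $u_R$ alone.

Differentiating $g(a^*(\omega),\omega)=0$ shows that $\partial_ja_i^*(\omega^0)\ne0$ for some $i$ and some soft $j$. Fix $\psi\in C_c^\infty(\Omega^0)$ with $\int a_i^*\,\partial_j\psi\,d\omega\ne0$. In part (i), take $f\xi=\psi e_j$, so that $\Lambda_\xi(a_i)\ne0$. In part (ii), take $\xi$ from (2) with another soft index $k$, so that $\Lambda_\xi(a_i\omega_k)\ne0$. Given the other coefficients, (11) pins down the coefficient of this monomial. It therefore holds with probability zero. ∎

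### A.5 Proofs of Proposition 1 and Corollary 1

*Proof of Proposition 1.* Obedience says that $\mathbb E[\omega\mid a]=a$, so actions lie in $[0,1]$. Let $q(a)=w_a(a,a)$. Then
$$u(\omega,\omega)-u(a,\omega)-q(a)(\omega-a)=(\omega-a)^2+\int_a^\omega[w_a(x,\omega)-w_a(a,a)]\,dx\ge\tfrac14(\omega-a)^2.$$
Taking expectations shows that full revelation is optimal.

Set $T(x)=-\int_0^xq$. The derivative of $u(x,\omega)+T(x)$ in the report $x$ is $u_a(x,\omega)-u_a(x,x)$. It has the sign of $\omega-x$, because $u_{a\omega}>0$. So full revelation is implementable. ∎

*Proof of Corollary 1.* We first show that $\limsup V_T^k\le V_T$. Let $\pi^k$ be obedient and implementable in environment $k$. Define $U_k$ on all of $\Omega$ as the maximum of the right side of (1). These functions share a Lipschitz constant. After adding constants and passing to a subsequence, $U_k\to U$ uniformly and $\pi^k\to\pi$ weakly. The obedience inequalities pass to the limit. So do the inequalities
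$$\int\psi(\omega)\big[U_k(\omega')-U_k(\omega)-u(a,\omega')+u(a,\omega)\big]\,d\pi^k\ge0,$$
which hold for all $\omega'\in\Omega$ and continuous $\psi\ge0$. Using a countable dense set of $\omega'$ and continuity, we obtain (1) for $\pi$ with $T(\omega)=U(\omega)-\int u(a,\omega)\,\pi_\omega(da)$.

Next we show that $\liminf V_P^k\ge V_P$. Take an optimal outcome, partition $A$ into finitely many cells of diameter at most $\varepsilon$, and reveal only the cell of the recommended action. Receiver's expected marginal payoff at any point of the revealed cell is $O(\varepsilon)$. By strong concavity her action moves by $O(\varepsilon)$, so Sender loses $O(\varepsilon)$.

Approximate the likelihoods of this finite experiment in $L^1(\mu_0)$ by continuous nonnegative functions that sum to one. By continuity of $W$, the further loss is arbitrarily small. Under the resulting experiment, message probabilities converge as $k\to\infty$. For messages of positive probability, posteriors converge too, and so do best responses, because the limiting best response is unique. ∎

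### A.6 Proof of Theorem 3

By symmetry, $\mathbb E[\omega]=0$ and $\mathbb E[\omega\omega^\top]=\sigma^2I$ for some $\sigma>0$. For an obedient outcome, put $\Sigma=\mathbb E[aa^\top]/\sigma^2$. Since $\mathbb E[\omega\mid a]=a$, we have $0\preceq\Sigma\preceq I$ and
$$\mathbb E[u]-V_0=\sigma^2\operatorname{tr}(M\Sigma),\qquad M=C+C^\top-I.$$
The eigenvalues of $M$ lie in $[1-2\delta,1+2\delta]$. So full revelation, which has $\Sigma=I$, is optimal, and $V_P-V_0\ge\sigma^2n(1-2\delta)$.

Now suppose that the outcome is implementable. For an antisymmetric matrix $J$ and a smooth radial cutoff $\eta$, the field $\eta(\omega)J\omega$ is neutral. Apply Lemma 1 and let $\eta$ increase to one:
$$\mathbb E\big[(J\omega)\cdot C^\top(a-C\omega)\big]=0.$$
The term containing $C^\top C$ vanishes, because that matrix is symmetric. Obedience turns the other term into $\sigma^2\operatorname{tr}(J^\top C^\top\Sigma)$. As $J$ is arbitrary, $C^\top\Sigma$ is symmetric. That is, $C^\top\Sigma=\Sigma C$.

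The range of $\Sigma$ is therefore invariant under $C^\top$. On that range, $C^\top$ is similar to the symmetric operator $\Sigma^{-1/2}(C^\top\Sigma)\Sigma^{-1/2}$, and so has only real eigenvalues. Hence
$$\operatorname{tr}\Sigma\le\operatorname{rank}\Sigma\le\rho(C).$$
It follows that $V_T-V_0\le\sigma^2(1+2\delta)\rho(C)$, which proves the inequality.

Finally, $\rho(I+\delta G/\|G\|)=\rho(G)$. Edelman, Kostlan, and Shub (1994) prove that $\mathbb E[\rho(G)]/\sqrt n\to\sqrt{2/\pi}$ for $n\times n$ matrices with independent standard normal entries. ∎
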